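# Union information under stationarity: forced synergy and irreducible transfer entropy in Gaussian autoregressive systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The union information of several sources about a target is the least joint information compatible with the source–target marginals. For Gaussian variables and a univariate target it equals the largest individual information, and this underlies the minimum mutual information (MMI) decomposition. When the sources are the pasts of time series, however, the minimum need not be attained by any stationary process. Here we find the minimum over stationary processes. For the infinite pasts of any number of sources in a stable Gaussian autoregressive system with non-singular noise, it is the value of a finite-dimensional convex program, and a Gaussian process attains it. Within this class we show that: (i) the marginals alone can force net synergy, of arbitrarily large size; (ii) transfer entropy from $Y$ to $X$ can be removed without changing the marginals if and only if the past of $X$ predicts every linear function of its future at least as well as the past of $Y$ does; (iii) this condition fails for almost every autoregressive model of $(X,Y)$; (iv) for a non-degenerate Ornstein–Uhlenbeck process $(X,Y)$ with $Y$ driving a univariate $X$, the irremovable fraction of the transfer entropy tends to one under fine sampling, although MMI classes all of it as synergistic.

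## 1 Introduction

A partial information decomposition (PID) [1] divides the information that sources $Y$ and $Z$ carry about a target $X$ into a redundant part $R$, unique parts $U_Y$ and $U_Z$, and a synergistic part $S$. All four should be non-negative, with

$$I(X;Y)=R+U_Y,\qquad I(X;Z)=R+U_Z,\qquad I(X;Y,Z)=R+U_Y+U_Z+S. \tag{1}$$

These equations fix the net synergy $\mathrm{WMS}=I(X;Y,Z)-I(X;Y)-I(X;Z)=S-R$, but leave one degree of freedom. Griffith and Koch [2] and Bertschinger et al. [3] remove it by comparing the system with all alternatives that have the same $(X,Y)$ and $(X,Z)$ marginals. The least joint information among these is the *union information* $\mathcal U$, and the excess over it is the synergy.

Barrett [4] showed that for Gaussian variables with $X$ univariate, $\mathcal U=\max\{I(X;Y),I(X;Z)\}$. Redundancy is then the minimum mutual information (MMI), and the weaker source has no unique information. Since the sources may have any dimension, he applied the result to the past histories of multivariate autoregressive (MVAR) processes.

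The static Gaussian problem has since been solved in full. Venkatesh et al. [5] treated multivariate targets numerically, and Zhao et al. [6] proved that Gaussian alternatives are optimal. Kolchinsky [7] and Sheelo, Golan and Pakman [8] found a closed form for two sources, and [7] gives a log-determinant program for any number. For time series, the minimum rule has been applied to transfer entropies [9], and frequency by frequency to information rates and Granger causality [10, 11]. In those works it serves as the definition of redundancy.

There is a question in the passage from the static to the dynamical half of [4] that appears not to have been asked. Barrett's proof chooses the cross-covariance matrix of the two sources freely. If the sources are histories of jointly stationary processes, that matrix must be Toeplitz. The zero-synergy alternative with which the system is compared may therefore not be a stationary process at all. *What is the least joint information among the alternatives that are?*

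We answer this for infinite pasts in stable Gaussian MVAR systems with non-singular noise. Section 3 shows by example that the restriction matters: there are marginals for which every stationary process has positive net synergy, which cannot happen in the static problem. Section 4 contains our key result, that the stationary minimum is the value of a convex program over one matrix of the size of the state. This holds for any number of sources and for targets of any dimension, and the static program of [7, 8] is its memoryless case. We also determine exactly when the MMI value survives. Section 5 solves the program for a target driven by independent first-order sources. Section 6 finds how much of the transfer entropy is implied by the marginals, and answers in a strong form a question of [4] about two-variable systems.

Several ingredients come from earlier work. As in [7, 8], we obtain the lower bound from the maximum entropy property of the Gaussian, and attain it by degrading one common variable into each source. The matrix inequalities that express stationarity are the Lyapunov and positive-real inequalities of stochastic realization theory [12]. Completing a one-sided cross-covariance is a form of the Nehari problem [13], and our coupling step is a probabilistic relative of commutant lifting [14], although we use neither theorem. The prediction game in Section 4.2 is of the kind studied in robust filtering [15].

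## 2 Notation and preliminaries

All variables have mean zero. As in [4], $\Sigma(X)$, $\Sigma(X,Y)$ and $\Sigma(X|Y)$ denote covariance, cross-covariance and partial covariance, and $X_t^-=(X_{t-1},X_{t-2},\dots)$ is the infinite past. We write $P\succeq Q$ when $P-Q$ is positive semidefinite.

Suppose $X$ is Gaussian and $F$ is a square-integrable function of an arbitrary variable $\Xi$. Then

$$I(X;\Xi)\ \ge\ H(X)-H(X-F)\ \ge\ \frac12\log\frac{\det\Sigma(X)}{\det\Sigma(X-F)}, \tag{2}$$

because the Gaussian maximizes entropy at given covariance [16].

**Systems.** Throughout, $M_t$ is a stable Gaussian MVAR process of finite order $p$ with non-singular noise covariance. The target $X$ and the sources $Y^1,\dots,Y^k$ are disjoint groups of its components, and other components may be unobserved. We consider two settings:

* **External sources:** the sources are the pasts of $Y^1,\dots,Y^k$.
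* **Own past included:** the past of $Y^0:=X$ is an additional source.

**The state.** There are matrices $A$ and $C$, with $A$ of size $n\times n$ and spectral radius less than one, and a linear function $x_t$ of $M_t^-$, such that

$$\mathbb E[X_{t+j}\,|\,M_t^-]=CA^jx_t\quad(j\ge0),\qquad \mathbb E[x_{t+1}\,|\,M_t^-]=Ax_t. \tag{3}$$

Indeed, take $x_t=(M_{t-1},\dots,M_{t-p})$ and let $A$ be the companion matrix. After factoring out the $A$-invariant subspace $\bigcap_j\ker CA^j$, we may and do assume that $(A,C)$ is *observable*. This means that there are matrices $L_0,\dots,L_{n-1}$ with $\sum_lL_lCA^l=I_n$. Define

$$P_i=\Sigma(x_t)-\Sigma(x_t\,|\,Y_t^{i,-}),\qquad G=\Sigma(x_{t+1},X_t). \tag{4}$$

Thus $P_i$ is the covariance of the best estimate of the state from source $i$ alone. It is computed from a Riccati equation, as in [17].

**Stationary alternatives.** A *stationary alternative* is a jointly stationary process $(\tilde X,\tilde Y^1,\dots,\tilde Y^k)$, not necessarily Gaussian, such that $(\tilde X_t,\tilde Y_t^{i,-})$ has the same distribution as $(X_t,Y_t^{i,-})$ for each source $i$. When the own past is included, this is also required for $i=0$, with $\tilde Y^0=\tilde X$. These are exactly the marginal constraints of [2–4]. By stationarity they fix the law of each source process, and the covariances $\Sigma(\tilde X_{t+j},\tilde Y^i_{t-l})$ for all $j\ge0$ and $l\ge1$.

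The *stationary union information* is

$$\mathcal U_{\rm st}=\inf\ I(\tilde X_t;\ \text{the pasts of all the sources}), \tag{5}$$

the infimum being over stationary alternatives. Clearly $\mathcal U_{\rm st}\ge\mathcal U$.

## 3 Stationarity can force synergy

In the static problem one can always make the sources conditionally independent given the target, and then $\mathrm{WMS}\le0$. The marginals therefore never prove that synergy is present, a principle made explicit in [3]. It fails for stationary processes.

Let the $\epsilon$'s be independent standard Gaussian white noises, let $0<\alpha<1$ and $0<\rho^2<1/2$, and consider

$$\begin{aligned}
X_t&=\rho\,(Y_{t-1}+Z_{t-1})+\sqrt{1-2\rho^2}\,\epsilon^X_t,\\
Y_t&=\alpha Y_{t-1}+\sqrt{1-\alpha^2}\,\epsilon^Y_t,\\
Z_t&=-\alpha Z_{t-1}+\sqrt{1-\alpha^2}\,\epsilon^Z_t .
\end{aligned}\tag{6}$$

All three variables have variance 1, and each source's past carries information $-\frac12\log(1-\rho^2)$ about $X_t$. According to MMI, all of this is redundant.

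In any stationary alternative, put $F_Y=\tilde Y_{t-1}+\alpha\tilde Y_{t-2}$ and $F_Z=\tilde Z_{t-1}-\alpha\tilde Z_{t-2}$. Each has variance $1+3\alpha^2$, and each has covariance $\rho(1+\alpha^2)$ with $\tilde X_t$. As processes in $t$, they have spectral densities

$$(1-\alpha^2)\left|\frac{1+\alpha e^{i\theta}}{1-\alpha e^{i\theta}}\right|^2\qquad\text{and}\qquad(1-\alpha^2)\left|\frac{1-\alpha e^{i\theta}}{1+\alpha e^{i\theta}}\right|^2 .$$

A cross-spectrum is bounded in modulus by the geometric mean of the two spectra, so $\Sigma(F_Y,F_Z)\le1-\alpha^2$. Hence $F_Y+F_Z$ has variance at most $4(1+\alpha^2)$, and regression on it explains at least $(1+\alpha^2)\rho^2$ of the variance of $\tilde X_t$. By (2), every stationary alternative has

$$\mathrm{WMS}\ \ge\ \frac12\log\frac{(1-\rho^2)^2}{1-(1+\alpha^2)\rho^2}. \tag{7}$$

This is positive when $\alpha^2+\rho^2>1$. It tends to infinity as $\alpha\to1$ and $\rho^2\to1/2$, although neither source ever carries more than half a bit. The reason is that one source is informative at low frequencies and the other at high frequencies, and stationarity forbids correlation between different frequencies. Section 5 shows that (7) is sharp.

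## 4 Union information on stationary Gaussian systems

### 4.1 The general solution

For a symmetric $n\times n$ matrix $P$, define

$$\mathcal L(P)=\begin{pmatrix}P-APA^{\mathrm T}&N\\ N^{\mathrm T}&\Sigma(X)-CPC^{\mathrm T}\end{pmatrix},\qquad N=\begin{cases}0&\text{(external sources)},\\ G-APC^{\mathrm T}&\text{(own past included)}.\end{cases} \tag{8}$$

**Result 1.** *For every system of Section 2, in either setting,*

$$\mathcal U_{\rm st}=\min\left\{\frac12\log\frac{\det\Sigma(X)}{\det[\Sigma(X)-CPC^{\mathrm T}]}\ :\ P\succeq P_i\ \text{for every source } i,\quad \mathcal L(P)\succeq0\right\}. \tag{9}$$

*The infimum in (5) is attained by a Gaussian stationary alternative.*

The constraints are linear matrix inequalities and the objective is convex, so (9) is a standard determinant maximization problem [18]. For a univariate target it is the semidefinite program of minimizing $CPC^{\mathrm T}$. For external sources with $A=0$ and $C=I$, it is the static program of [7, 8].

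*Proof:* We show that every alternative yields a feasible $P$ whose objective is at most the joint information. We then construct, from every feasible $P$, an alternative whose joint information is at most the objective.

*Step 1: from an alternative to a matrix.* Fix a stationary alternative. Let $\mathcal H_t$ be the closed linear span of the pasts of all its sources, and let $\Pi_t$ be the orthogonal projection onto $\mathcal H_t$. Put $\xi_t=\sum_lL_l\tilde X_{t+l}$.

Let $\zeta$ be a component of one source at one time before $t$. By (3) and the marginal constraints,

$$\Sigma(\tilde X_{t+j},\zeta)=CA^jg_\zeta\qquad(j\ge0),$$

where $g_\zeta$ is the covariance of $x_t$ with the corresponding variable of the original system. Hence $\Sigma(\xi_t,\zeta)=g_\zeta$ and $\Sigma(\xi_{t+1},\zeta)=Ag_\zeta$. So $\tilde X_{t+j}-CA^j\xi_t$ and $\xi_{t+1}-A\xi_t$ are orthogonal to every such $\zeta$, and therefore to $\mathcal H_t$. With $s_t=\Pi_t\xi_t$, and since $\mathcal H_t\subset\mathcal H_{t+1}$, we obtain

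$$\Pi_t\tilde X_{t+j}=CA^js_t,\qquad \Pi_ts_{t+1}=As_t. \tag{10}$$

Let $P=\Sigma(s_t)$, which does not depend on $t$ by stationarity. The covariances of $s_t$ with the past of source $i$ are the vectors $g_\zeta$. The projection of $s_t$ onto that past therefore has covariance $P_i$, which gives $P\succeq P_i$.

By (10), the residuals $s_{t+1}-As_t$ and $\tilde X_t-Cs_t$ have covariances $P-APA^{\mathrm T}$ and $\Sigma(X)-CPC^{\mathrm T}$. This gives $\mathcal L(P)\succeq0$ for external sources. If the own past is included, then $\tilde X_t$ has components in $\mathcal H_{t+1}$, so $\Sigma(s_{t+1},\tilde X_t)=\Sigma(\xi_{t+1},\tilde X_t)=G$. The cross-covariance of the two residuals is then $G-APC^{\mathrm T}$, and $\mathcal L(P)$ is their joint covariance matrix.

Thus $P$ is feasible in both settings. By (2) with $F=Cs_t$, the joint information is at least the objective at $P$.

*Step 2: the minimum in (9) exists.* The original system is an alternative with finite joint information, so some feasible $P$ has finite objective. Any feasible $P$ satisfies $0\preceq CA^jP(A^j)^{\mathrm T}C^{\mathrm T}\preceq CPC^{\mathrm T}\preceq\Sigma(X)$ for all $j$. By observability the feasible set is bounded. It is also closed, and the objective is lower semicontinuous.

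*Step 3: constructing the target.* Let $P$ be feasible, and let $\omega_t=(w_t,e_t)$ be Gaussian white noise with covariance $\mathcal L(P)$. Define afresh

$$s_t=\sum_{l\ge1}A^{l-1}w_{t-l},\qquad \tilde X_t=Cs_t+e_t .$$

Then $s_{t+1}=As_t+w_t$, $\Sigma(s_t)=P$ and $\Sigma(\tilde X_t)=\Sigma(X)$. If the own past is included, then for $j\ge0$

$$\Sigma(\tilde X_{t+1+j},\tilde X_t)=CA^j(APC^{\mathrm T}+N)=CA^jG=\Sigma(X_{t+1+j},X_t).$$

So the marginal constraint for source $0$ holds.

*Step 4: constructing one source.* Fix $i\ge1$. In the original system, write the Wold representation $Y^i_t=\sum_{l\ge0}\Psi_lv_{t-l}$, where $v$ is standard white noise spanning the same past as $Y^i$. Let $\hat x_t=\mathbb E[x_t|Y_t^{i,-}]$. By (3), $\hat x_{t+1}-A\hat x_t$ is orthogonal to $Y_t^{i,-}$, so it equals $Bv_t$ for some matrix $B$. Consequently

$$P_i=AP_iA^{\mathrm T}+BB^{\mathrm T},\qquad \Sigma(X_t,v_{t-l})=CA^{l-1}B\quad(l\ge1). \tag{11}$$

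The matrix $D=P-P_i$ is positive semidefinite, and (11) gives

$$ADA^{\mathrm T}+\Sigma(w_t)=BB^{\mathrm T}+D. \tag{12}$$

This identity says that one Gaussian vector can be split into independent parts in two ways. We use it to define a Markov chain.

Let $(v,d)$ denote a pair with law $\mathcal N(0,I)\otimes\mathcal N(0,D)$. Suppose $d_t\sim\mathcal N(0,D)$ is independent of $\omega_t,\omega_{t+1},\dots$. Using fresh randomness, draw $(\tilde v_t,d_{t+1})$ from the conditional law of $(v,d)$ given that $Bv+d$ takes the value $Ad_t+w_t$. This draw is a linear function of $Ad_t+w_t$ plus independent Gaussian noise. By (12), $Ad_t+w_t$ has the same law as $Bv+d$. Hence $(\tilde v_t,d_{t+1})$ has the same law as $(v,d)$, and

$$Ad_t+w_t=B\tilde v_t+d_{t+1}. \tag{13}$$

In particular $\mathcal N(0,D)$ is an invariant law for $d_t$. We may therefore take $(\omega_t,d_t,\tilde v_t)$ to be a stationary Gaussian process indexed by all integers $t$. It has two properties.

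(a) $\tilde v_t$ is independent of $\omega_{t+1},\omega_{t+2},\dots$. This holds by construction.

(b) For any $t_0\le t$, the variables $\tilde v_{t_0},\dots,\tilde v_{t-1},d_t$ are independent. This follows by induction on $t$. The pair $(\tilde v_t,d_{t+1})$ is a function of $d_t$, $w_t$ and fresh randomness, so it is independent of the earlier $\tilde v$'s, and its two members are independent of each other.

By (13), $s_{t+1}-d_{t+1}=A(s_t-d_t)+B\tilde v_t$. Since $A$ is stable,

$$s_t=d_t+\sum_{l\ge1}A^{l-1}B\,\tilde v_{t-l}.$$

By (a) and (b), $\tilde v$ is standard white noise and $\Sigma(\tilde X_t,\tilde v_{t-l})=CA^{l-1}B$ for $l\ge1$. Comparison with (11) shows that $\tilde Y^i_t=\sum_l\Psi_l\tilde v_{t-l}$ satisfies the marginal constraint for source $i$.

*Step 5: assembling the sources.* Write each $\tilde Y^i_t$ as its projection onto the span of the whole process $\omega$, plus a residual $\nu^i_t$. The residual is a stationary Gaussian process independent of $\omega$. By (a), the projection is a fixed linear filter of $\omega_t,\omega_{t-1},\dots$.

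Now realize $\omega,\nu^1,\dots,\nu^k$ as mutually independent processes. The law of each pair $(\tilde X,\tilde Y^i)$ is unchanged, so the result is a Gaussian stationary alternative. In it, $e_t$ is independent of $s_t$ and the pasts of all the sources, taken together. The partial covariance of $\tilde X_t$ given those pasts is therefore at least $\Sigma(e_t)=\Sigma(X)-CPC^{\mathrm T}$. Hence the joint information is at most the objective at $P$. QED.

### 4.2 Consequences for the decomposition

Consider two sources with individual informations $I_1$ and $I_2$, and a redundancy $R$ that depends only on the marginals. By (1), all four terms of the PID are non-negative on every stationary alternative if and only if

$$\max\{0,\ I_1+I_2-\mathcal U_{\rm st}\}\ \le\ R\ \le\ \min\{I_1,I_2\}. \tag{14}$$

Barrett's uniqueness theorem requires non-negativity on non-stationary alternatives as well. That replaces $\mathcal U_{\rm st}$ by $\mathcal U$, and for a univariate target it collapses (14) to a point. Result 1 gives the exact freedom that remains when only stationary processes are admitted.

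The analogue of the definition in [2, 3] is the choice $R=I_1+I_2-\mathcal U_{\rm st}$. By Section 3, this can be negative. The difficulty disappears for external sources and a univariate target if information is measured as reduction in variance, as suggested in [4]. Let $V_i=CP_iC^{\mathrm T}$, and let $V_{\rm st}$ be the optimal value of $CPC^{\mathrm T}$. Then

$$\max\{V_1,V_2\}\le V_{\rm st}\le V_1+V_2 .$$

The upper bound holds because $P_1+P_2$ is feasible, unless $V_1+V_2>\Sigma(X)$, in which case the bound is trivial. So the variance decomposition with union $V_{\rm st}$ has four non-negative terms.

For a univariate target, $\mathcal U_{\rm st}$ also has an operational meaning in both settings. With $F$ ranging over finite linear combinations of past source values,

$$\inf_F\ \sup_{\text{stationary alternatives}}\mathbb E(\tilde X_t-F)^2=\Sigma(X)\,e^{-2\mathcal U_{\rm st}}. \tag{15}$$

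To see this, note that the covariance sequences of alternatives are the positive semidefinite sequences with certain entries prescribed, including all variances. They form a convex set that is compact under pointwise convergence. The error is affine and continuous on this set, and convex in $F$. The minimax theorem [19] therefore allows the infimum and supremum to be exchanged, and Result 1 gives (15).

Thus $\mathcal U_{\rm st}$ measures the accuracy that a linear forecaster can guarantee knowing only the marginals and that the process is stationary. Without stationarity, Barrett's theorem says that no more can be guaranteed than by using the best single source.

### 4.3 When the MMI value survives

For a source $Z$, let $\hat X^Z_t=\mathbb E[X_t|Z_t^-]$ be its process of one-step forecasts.

**Result 2.** *For external sources, one of which is $Z$, we have $\mathcal U_{\rm st}=I(X_t;Z_t^-)$ if and only if*

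$$\operatorname{Var}\Big(\sum_{j\ge0}\lambda_j^{\mathrm T}\,\mathbb E[X_{t+j}|Y_t^-]\Big)\ \le\ \operatorname{Var}\Big(\sum_{j\ge0}\lambda_j^{\mathrm T}\hat X^Z_{t+j}\Big) \tag{16}$$

*for every source $Y$ and every finite sequence of vectors $\lambda_j$.*

The static criterion is the special case in which only $\lambda_0$ is non-zero. For $Y=Z$, (16) always holds.

*Proof:* Suppose $\mathcal U_{\rm st}=I(X_t;Z_t^-)$. In a Gaussian minimizer, the error of $Z$'s one-step forecast is then orthogonal to the pasts of all the sources, at every time. So in that process, the variable on the left of (16) is the projection of the variable on the right onto the past of $Y$ at time $t$. Both variances depend only on the marginals, and (16) follows.

Conversely, assume (16). For $u\in\mathbb R^n$, let $q(u)$ be the infimum of its right side over all sequences with $\sum_j\lambda_j^{\mathrm T}CA^j=u^{\mathrm T}$. Such sequences exist by observability. As the square of a quotient of a Hilbert seminorm, $q$ is a quadratic form, say $q(u)=u^{\mathrm T}Pu$.

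The left side of (16) equals $u^{\mathrm T}P_Yu$, so $P\succeq P_Y$ for every source. Shifting the sequence $\lambda$ by one step replaces $u$ by $A^{\mathrm T}u$ and leaves the right side unchanged, so $APA^{\mathrm T}\preceq P$. Sequences with only $\lambda_0$ non-zero give $CPC^{\mathrm T}\preceq\Sigma(\hat X^Z_t)$. Hence $P$ is feasible, with objective at most $I(X_t;Z^-_t)$. The reverse inequality is trivial. QED.

In particular, for two equally informative external sources and a univariate target, *the MMI value survives if and only if $\hat X^Y$ and $\hat X^Z$ have the same power spectrum.* For necessity, take $\lambda_0=1$ and $\lambda_j=\delta$ for a single $j\ge1$. The two sides of (16) agree at $\delta=0$, so their derivatives there agree. These derivatives are twice the lag-$j$ autocovariances of $\hat X^Y$ and $\hat X^Z$. For sufficiency, note that the variable on the left of (16) is a projection of $\sum_j\lambda_j\hat X^Y_{t+j}$.

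## 5 Sources with memory

We now solve (9) for the version of Example 3 of [4] in which the sources are independent and have self-connections. For $i=1,\dots,k$ let

$$Y^i_t=\alpha_iY^i_{t-1}+\sqrt{1-\alpha_i^2}\,\epsilon^i_t,\qquad X_t=\sum_i\rho_iY^i_{t-1}+\sqrt{1-|\rho|^2}\,\epsilon^X_t. \tag{17}$$

Here the noises are independent and standard, the $\alpha_i\in(-1,1)$ are distinct, all $\rho_i>0$, and $|\rho|^2=\sum_i\rho_i^2<1$. Define

$$K_{ij}=\frac{\sqrt{(1-\alpha_i^2)(1-\alpha_j^2)}}{1-\alpha_i\alpha_j}.$$

This is the Gram matrix of the normalized impulse responses of the sources. They are linearly independent, so $K$ is positive definite.

**Result 3.** *For the system (17), with external sources $Y^1,\dots,Y^k$,*

$$\mathcal U_{\rm st}=-\frac12\log(1-V),\qquad V=\max_{\lambda\in[0,\infty)^k}\ \big(2\lambda^{\mathrm T}\rho-\lambda^{\mathrm T}K\lambda\big). \tag{18}$$

*Proof:* Take $x_t=(Y^1_{t-1},\dots,Y^k_{t-1})$, $A=\operatorname{diag}(\alpha_i)$ and $C=\rho^{\mathrm T}$. This pair is observable, and $P_i$ is the projection onto the $i$th coordinate. A feasible $P$ dominates the average of the $P_i$, so it has a positive definite inverse $W$.

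The constraint $P\succeq P_i$ is equivalent to $W_{ii}\le1$. The constraint $P\succeq APA$ is equivalent to $W\succeq AWA$, since both say that $\|P^{-1/2}AP^{1/2}\|\le1$. The entries of $W-AWA$ are $(1-\alpha_i\alpha_j)W_{ij}$, so its $2\times2$ principal minors give $W_{ij}\le K_{ij}$. For $\lambda$ with non-negative entries it follows that

$$CPC^{\mathrm T}=\rho^{\mathrm T}W^{-1}\rho\ \ge\ 2\lambda^{\mathrm T}\rho-\lambda^{\mathrm T}W\lambda\ \ge\ 2\lambda^{\mathrm T}\rho-\lambda^{\mathrm T}K\lambda .$$

Thus $CPC^{\mathrm T}\ge V$. Taking $P=I$ shows also that $V<1$.

For equality, let $\lambda$ attain the maximum in (18), and put $r=K\lambda$. The optimality conditions are $r_i\ge\rho_i$ and $\lambda^{\mathrm T}(r-\rho)=0$, so $V=r^{\mathrm T}K^{-1}r$. Set $W_{ij}=(\rho_i/r_i)(\rho_j/r_j)K_{ij}$. Then $W$ is positive definite, $W_{ii}\le1$, and $W-AWA$ is positive semidefinite of rank one. Moreover $\rho^{\mathrm T}W^{-1}\rho=r^{\mathrm T}K^{-1}r=V$. So $P=W^{-1}$ is feasible and optimal. QED.

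For two sources, write $a=\rho_1\le c=\rho_2$ and $\kappa=K_{12}$. The maximizer in (18) is $(0,c)$ if $a\le\kappa c$, and $K^{-1}\rho$ otherwise. Hence

$$\mathcal U_{\rm st}=\frac12\log\frac{1-b^2}{1-(a^2+b^2+c^2)+2abc},\qquad b=\min\Big\{\frac ac,\ \kappa\Big\}. \tag{19}$$

This is Barrett's formula for the joint information of a static triple with source correlation $b$. In the static problem it is minimized at $b=a/c$. Stationarity acts exactly as a cap on this correlation, at the overlap $\kappa$ of the two impulse responses. The MMI value therefore fails precisely when $a/c>\kappa$.

For the system (6), $\kappa=(1-\alpha^2)/(1+\alpha^2)$ and $V=(1+\alpha^2)\rho^2$. So the bound (7) is attained.

## 6 Transfer entropy

The infinite-lag transfer entropy from $Y$ to $X$ is $\mathcal T=I(X_t;X_t^-,Y_t^-)-I(X_t;X_t^-)$. It is the sum of the unique information in the past of $Y$ and the synergy between the two pasts [20, 4]. The synergistic part has been used to argue against reading $\mathcal T$ as a flow from $Y$ [21]. For univariate $X$, MMI declares all of $\mathcal T$ synergistic whenever $I(X_t;Y_t^-)\le I(X_t;X^-_t)$.

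In this section the own past is included and $Y$ is the only other source. We define the *irreducible transfer entropy* as

$$\mathcal T_{\min}=\mathcal U_{\rm st}-I(X_t;X_t^-).$$

This is the least transfer entropy of any stationary alternative, and Result 1 computes it. The Gaussian alternatives keep both power spectra and all cross-covariances in which $Y$ precedes $X$. They may change the remaining cross-covariances.

### 6.1 When transfer entropy can be removed

**Result 4.** *For $X$ and $Y$ of any dimensions in a system of Section 2, the following are equivalent:*

*(i) $\mathcal T_{\min}=0$;*

*(ii) $P_Y\preceq P_X$;*

*(iii) $I(\eta;Y_t^-)\le I(\eta;X_t^-)$ for every finite linear combination $\eta$ of components of $X_t,X_{t+1},\dots$.*

*If the MVAR system consists of $X$ and $Y$ alone, with any fixed dimensions and order, then $\mathcal T_{\min}>0$ for all stable coefficients outside a set of Lebesgue measure zero.*

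*Proof:* Let $\eta=\sum_j\lambda_j^{\mathrm T}X_{t+j}$ and $u^{\mathrm T}=\sum_j\lambda_j^{\mathrm T}CA^j$. The variances of $\eta$ explained by the two pasts are $u^{\mathrm T}P_Yu$ and $u^{\mathrm T}P_Xu$. By observability every $u$ arises in this way, so (ii) and (iii) are equivalent.

Step 1 of the proof of Result 1, applied with $X$ as the only source, shows that $\mathcal L(P_X)\succeq0$. Under (ii), $P_X$ is therefore feasible, and its objective is $I(X_t;X_t^-)$. This gives (i).

Under (i), take a Gaussian minimizer. At every time, the innovation of $\tilde X$ with respect to its own past is orthogonal to the joint past. The error $\tilde X_{t+j}-\mathbb E[\tilde X_{t+j}|\tilde X_t^-]$ is a combination of the innovations at times $t,\dots,t+j$, so it is orthogonal to $\mathcal H_t$. Hence the vector $s_t$ of Step 1 lies in the span of $\tilde X_t^-$, and $P_X=P\succeq P_Y$. This gives (ii).

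For the last statement, suppose that the companion pair $(A,C)$ is already observable. Then the components of $Y_{t-1}$ are coordinates of the state. They are known exactly from $Y_t^-$, but not from $X_t^-$, because the noise is non-singular. So (ii) fails.

Observability fails only on the zero set of a polynomial in the coefficients. That polynomial is not identically zero. Indeed, take $M_t=\frac12JM_{t-p}+\epsilon_t$, with $J$ a cyclic permutation of all the components. The successive forecasts of one component then run through non-zero multiples of all the state coordinates. QED.

Thus the one-step comparison made by MMI is replaced by a comparison over the whole future of the target.

### 6.2 A two-variable system with forced net synergy

Let $(X,Y)$ be an MVAR system of order one with $X$ univariate, so that $X_t=\alpha X_{t-1}+\beta^{\mathrm T}Y_{t-1}+\epsilon^X_t$, where $\Sigma(\epsilon^X_t)=\sigma^2$. Then

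$$\mathcal T=\frac12\log\Big(1+\frac{\beta^{\mathrm T}\Sigma(Y_{t-1}|X_t^-)\beta}{\sigma^2}\Big),\qquad 0\le\mathcal T-\mathcal T_{\min}\le\frac12\log\Big(1+\frac{\beta^{\mathrm T}\Sigma(Y_t|Y_t^-)\beta}{\sigma^2}\Big). \tag{20}$$

The formula for $\mathcal T$ is immediate. For the upper bound, consider the predictor

$$F=\alpha X_{t-1}+\beta^{\mathrm T}\,\mathbb E[Y_{t-1}|Y_{t-1}^-].$$

Its mean square error is $\sigma^2+\beta^{\mathrm T}\Sigma(Y_t|Y_t^-)\beta$. Every value of $Y$ that enters $X_t-F$ precedes every value of $X$ that enters it. The same linear predictor therefore has the same error in every stationary alternative, and (2) gives the bound.

Barrett asked whether a two-variable MVAR system can have positive net synergy at infinite lags [4, Section 5.2]. It can, at order one, and its marginals can force it to. With independent standard noises, take

$$X_t=\alpha X_{t-1}+\tfrac12Y_{t-1}+\epsilon^X_t,\qquad Y_t=-\alpha Y_{t-1}+\epsilon^Y_t,\qquad\alpha=\tfrac{\sqrt3}{2}.$$

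Then $X_t=\sum_{j\ge0}\alpha^j\epsilon^X_{t-j}+\frac12\sum_{j\ge0}\alpha^{2j}\epsilon^Y_{t-1-2j}$. The two terms have variances $4$ and $4/7$, so $I(X_t;Y_t^-)=\frac12\log\frac87$.

Next, $X_t-\alpha^2X_{t-2}=\epsilon^X_t+\alpha\epsilon^X_{t-1}+\frac12\epsilon^Y_{t-1}$ is a moving average of order one, with variance $2$ and lag-one covariance $\sqrt3/2$. Its innovation variance is $3/2$, and it spans the same past as $X$. So $\mathcal T=\frac12\log\frac32$, and (20) gives $\mathcal T_{\min}\ge\frac12\log\frac65$.

Net synergy is transfer entropy minus $I(X_t;Y^-_t)$. It therefore equals $\frac12\log\frac{21}{16}$ for this system, and is at least $\frac12\log\frac{21}{20}>0$ for every stationary alternative.

### 6.3 Finely sampled systems

**Result 5.** *Let $(X,Y)$ be a stationary Ornstein–Uhlenbeck process with stable drift matrix $\Phi$ and non-singular diffusion matrix. Suppose that $X$ is univariate and that the drift block $\Phi_{XY}$ is non-zero. Sample the process at interval $h$. Then, as $h\to0$,*

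$$\mathcal T_{\min}/\mathcal T=1-O(h).$$

*For all sufficiently small $h$, assigning unique information $\mathcal T_{\min}$ to the past of $Y$ gives a PID with four non-negative terms, whereas MMI assigns it zero unique information.*

*Proof:* The sampled process is MVAR of order one. It has $\beta^{\mathrm T}=h\Phi_{XY}+O(h^2)$, and $\sigma^2/h$ tends to a positive constant. The spectral density of the continuous-time process is positive definite at every frequency. Hence each of $X$ and $Y$, at a fixed time, has positive definite partial covariance given the entire continuous path of the other. It follows that $\Sigma(Y_{t-1}|X_t^-)$ and $\Sigma(X_t|Y_t^-)$ are bounded above and away from zero, uniformly in $h$.

By (20), $\mathcal T$ is therefore of exact order $h$. Also $\Sigma(Y_t|Y_t^-)\preceq\Sigma(Y_t-Y_{t-1})=O(h)$, so (20) gives $\mathcal T-\mathcal T_{\min}=O(h^2)$. This proves the first claim.

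Similarly $\Sigma(X_t|X_t^-)=O(h)$. So $I(X_t;X_t^-)\to\infty$ while $I(X_t;Y_t^-)$ stays bounded, and MMI gives $Y$ no unique information for small $h$.

By (14), it remains to check that the redundancy $I(X_t;Y_t^-)-\mathcal T_{\min}$ is non-negative. The continuous-time covariance $\Sigma(X(\tau),Y(0))$ cannot vanish for all $\tau\ge0$, because its right derivative at $0$ would then be $\Phi_{XY}\Sigma(Y)\neq0$. It is therefore bounded away from zero on some interval of positive $\tau$. So $I(X_t;Y_t^-)$ stays bounded away from zero, while $\mathcal T_{\min}\to0$. QED.

## 7 Discussion

### 7.1 Summary

We have determined the least information that the infinite pasts of several sources can jointly carry about a target, over all stationary processes with the marginals of a given stable, non-singular Gaussian MVAR system. Although the unknown is a whole stochastic process, the answer is the finite program (9). It asks for a state that is at least as informative as each source about the target's whole future, and that can be propagated in time.

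The three dynamical examples of [4] do not reveal the difference from the static problem. In Example 2 the MMI synergy is already zero. In Examples 1 and 3 the state can be taken one-dimensional, and then Result 4 and Result 1 respectively return the MMI value. Sections 5 and 6 show that a two-dimensional state is enough for the answers to differ.

### 7.2 Application to time-series analysis

For stationary data with Gaussian marginals, synergy between two sources can sometimes be established without recording them together. Separate recordings of each source with the target determine the marginals, and $\mathcal U_{\rm st}-I_1-I_2$ is the best lower bound on net synergy that those marginals imply.

Conversely, an MMI verdict that infinite-lag transfer entropy is purely synergistic should be read with care. For almost every MVAR model of $(X,Y)$, no stationary process with the same marginals has zero transfer entropy. Under the conditions of Result 5, almost none of the transfer entropy can be removed.

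### 7.3 Final remarks

None of this contradicts the theorem of [4], which concerns a larger class of alternatives. Our minimizers preserve only the marginals that appear in that theorem. They need not be MVAR processes, they may have singular spectra, and with external sources they need not preserve the spectrum of the target. Further constraints can only raise the minimum, so our lower bounds on net synergy and on transfer entropy persist under them.

We have not determined the minimum when the full joint process of the target with each source is held fixed, and we have not treated finite histories or non-Gaussian marginals. The definition (5) applies unchanged to discrete-valued processes, and it would be interesting to know whether it has a finite description for Markov chains.

## References

[1] P. L. Williams and R. D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515 (2010).

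[2] V. Griffith and C. Koch, Quantifying synergistic mutual information, in *Guided Self-Organization: Inception* (Springer, 2014), 159–190.

[3] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, Quantifying unique information, *Entropy* 16, 2161–2183 (2014).

[4] A. B. Barrett, Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems, *Phys. Rev. E* 91, 052802 (2015); arXiv:1411.2832.

[5] P. Venkatesh et al., Gaussian partial information decomposition: bias correction and application to high-dimensional data, *Advances in Neural Information Processing Systems* 36 (2023).

[6] W. Zhao, A. Balachandran, C. Tian and P. P. Liang, Partial information decomposition via normalizing flows in latent Gaussian distributions, *Advances in Neural Information Processing Systems* (2025).

[7] A. Kolchinsky, Redundancy and synergy in multivariate Gaussians via the Blackwell order, arXiv:2610.07360 (2026).

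[8] O. Sheelo, T. Golan and A. Pakman, Gaussian BROJA partial information decomposition in closed form, arXiv:2610.13464 (2026).

[9] L. Faes, D. Marinazzo and S. Stramaglia, Multiscale information decomposition: exact computation for multivariate Gaussian processes, *Entropy* 19, 408 (2017).

[10] L. Faes et al., Partial information rate decomposition, arXiv:2502.04550 (2025).

[11] L. Faes, G. Mijatovic, R. Pernice, D. Marinazzo, S. Stramaglia and Y. Antonacci, Dissecting spectral Granger causality through partial information decomposition, arXiv:2603.07634 (2026).

[12] A. Lindquist and G. Picci, *Linear Stochastic Systems* (Springer, 2015).

[13] B. Fritzsche and B. Kirstein, On some interrelations between the generalized Nehari problem for the Carathéodory class and prediction theory, *Z. Anal. Anwend.* 16, no. 1 (1997).

[14] C. Foias and A. E. Frazho, *The Commutant Lifting Approach to Interpolation Problems* (Birkhäuser, 1990).

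[15] S. A. Kassam and H. V. Poor, Robust techniques for signal processing: a survey, *Proc. IEEE* 73, 433–481 (1985).

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[17] L. Barnett and A. K. Seth, Granger causality for state-space models, *Phys. Rev. E* 91, 040101 (2015).

[18] L. Vandenberghe, S. Boyd and S.-P. Wu, Determinant maximization with linear matrix inequality constraints, *SIAM J. Matrix Anal. Appl.* 19, 499–533 (1998).

[19] K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA* 39, 42–47 (1953).

[20] P. L. Williams and R. D. Beer, Generalized measures of information transfer, arXiv:1102.1507 (2011).

[21] R. G. James, N. Barnett and J. P. Crutchfield, Information flows? A critique of transfer entropies, *Phys. Rev. Lett.* 116, 238701 (2016).
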